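# Random Kitchen Sinks Beyond the Monte Carlo Rate: How redundant features and smooth losses reduce the cost of randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

The idea of this paper fits in a short parable:

> *A novice complained that the tools he had grabbed in the dark were all much alike. "Then you will not miss the ones you left behind," said the master.*

Rahimi and Recht proved that fitting bounded weights to $K$ random nonlinearities adds $O(\sqrt{\log(1/\delta)/K})$ to the risk. After enlarging their weight bound by a constant factor, we replace this term by $O(\omega(\sqrt{D_K}/K)+\log(1/\delta)/K)$. Here $\omega$ is the second modulus of smoothness of the loss, and $D_K\le K$ measures the linear independence of the features. We add no assumption on the data, and the sampling remains oblivious to them. Neither term can be improved in general. We also show that, for every family of features, random sampling attains each approximation rate $K^{-r}$, $r<1$, that optimal subset selection attains.

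## 1 Introduction

A shallow network can be trained by drawing its nonlinearities at random and fitting only the output weights. Rahimi and Recht [1] showed that little accuracy is lost this way, but their bound asks for as many features as training points. They suggested that linear dependence among the features should lead to better bounds, and left this open. Later work obtained savings mainly by assuming regularity of the best predictor, or by adapting the sampling distribution to the data. We obtain them under the original hypotheses. The main technical contribution is an approximation bound for box-constrained weights (Lemma 1), which rests on a way of rewriting a random sum of vectors with small coefficients (Lemma 4).

We are given $m$ pairs $(x_i,y_i)\in\mathcal X\times\{\pm1\}$ drawn iid from a distribution $P$, and an $L$-Lipschitz loss $c:\mathbb R\to\mathbb R$. The true and empirical risks are

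$$\mathbf R[f]=\mathbb E\,c(yf(x)),\qquad \mathbf R_{emp}[f]=\frac1m\sum_{i=1}^m c(y_if(x_i)).$$

The features $\phi_w=\phi(\cdot\,;w)$, $w\in\Omega$, are jointly measurable and satisfy $|\phi|\le1$. Norms and inner products of functions of $x$ are those of $L^2(P)$, which we take to be separable. For a distribution $p$ on $\Omega$, the benchmark is the class of [1],

$$\mathcal F_p=\left\{\int\beta(w)\phi_w\,dp(w)\ \middle|\ |\beta(w)|\le C\right\}.$$

This class is compact in $L^2(P)$, so $\mathbf R$ has a minimizer in it. The fitting procedure of [1] is the case $\epsilon=0$ of the following.

---

**Algorithm 1** Random Kitchen Sinks with slack $\epsilon$.

**Input:** The dataset, $\phi$, $p$, $K$, $C$ and $\epsilon$.

Sample $w_1,\dots,w_K$ independently from $p$.

**Output:** A minimizer $\hat f$ of $\mathbf R_{emp}$ over

$$\hat{\mathcal F}_w=\left\{\sum_{k=1}^K\alpha_k\phi_{w_k}\ \middle|\ \|\alpha\|_\infty\le\frac{(1+\epsilon)C}{K}\right\}.$$

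---

Throughout, $0<\delta\le1/e$ and $t=\log(1/\delta)$. The main theorem of [1] bounds the excess risk, with probability $1-2\delta$, by

$$O\left(LC\sqrt{t/m}+LC\sqrt{t/K}\right).\tag{1}$$

Our bound involves two further quantities. The first measures how sharply the loss bends:

$$\omega(s)=\sup_{z\in\mathbb R,\ 0\le v\le s}|c(z+v)+c(z-v)-2c(z)|.$$

Always $\omega(s)\le2Ls$, and $\omega(s)\le Hs^2$ when $c'$ is $H$-Lipschitz. The second is the sum of the squared Gram–Schmidt residuals of the features, in the least favorable order:

$$D(v_1,\dots,v_K)=\max_{\pi}\sum_{k=1}^K\operatorname{dist}^2\big(v_{\pi(k)},\operatorname{span}\{v_{\pi(j)}:j<k\}\big),\qquad D_K=\mathbb E\,D(\phi_{w_1},\dots,\phi_{w_K}).$$

The maximum is over permutations. Each residual has norm at most one, so $D_K$ is at most the expected rank of the sampled features.

**Theorem 1** (Main result). *Let $|\phi|\le1$, let $c$ be $L$-Lipschitz, and let $0<\epsilon\le1$. For all $P$ and $p$, with probability at least $1-2\delta$ over the data and the features, Algorithm 1 satisfies*

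$$\mathbf R[\hat f]-\min_{f\in\mathcal F_p}\mathbf R[f]\le O\left(LC\sqrt{\frac tm}+\omega\Big(\frac{C\sqrt{D_K}}{\epsilon K}\Big)+\frac{LCt}{\epsilon K}\right).\tag{2}$$

*The implied constant is universal.*

Take $\epsilon=1$. Even in the worst case, the last two terms are $O(LC(1/\sqrt K+t/K))$. This is never worse in order than (1) in the nontrivial range $t\le K$, and it shows that the features can be given a failure probability of $e^{-\sqrt K}$ at no cost. Outside the worst case the rate in $K$ improves. The following consequences, for fixed $L$, $C$ and $\delta$, are derived in Section 4. In every row, (1) gives $K^{-1/2}$ and asks for $K\asymp m$.

| Loss | Features | Cost of randomization | $K$ sufficient for excess risk $O(m^{-1/2})$ |
|---|---|---|---|
| Lipschitz | any fixed $\phi,p,P$ | $o(K^{-1/2})$ | $o(m)$ |
| Lipschitz | kernel eigenvalues $O(j^{-a})$, $a>1$ | $K^{-1+1/(2a)}$ | $m^{a/(2a-1)}$ |
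| Lipschitz | binary, VC dimension $V\ge2$ | $K^{-1/2-1/(2V)}$ | $m^{V/(V+1)}$ |
| Lipschitz | decision stumps on $\mathbb R^d$ | $\sqrt{d\log K}/K$ | $\sqrt{dm\log(dm)}$ |
| $c'$ is $s$-Hölder | arbitrary | $K^{-(1+s)/2}$ | $m^{1/(1+s)}$ |
| logistic, quadratic, exponential | arbitrary | $K^{-1}$ | $\sqrt m$ |

The quadratic and exponential losses qualify because all predictions lie in $[-2C,2C]$, outside of which the loss may be continued linearly.

Section 2 proves the theorem. Section 4 estimates $D_K$ and gives lower bounds, one of which shows that (2) has no analogue without slack.

## 2 Proof of the Main Theorem

As in [1], the excess risk splits into two parts:

1. The approximation error, which compares the best function in $\hat{\mathcal F}_w$ with the best function in $\mathcal F_p$ (Lemma 2).
2. The estimation error, which compares $\hat f$ with the best function in $\hat{\mathcal F}_w$ (Lemma 3).

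The improvement is in the first part. We need an approximant that is close to the target in norm, and closer still along the gradient of the risk. To obtain both at once, we append one heavily weighted coordinate to each feature.

**Lemma 1.** *Let $\Lambda\ge1$, let $u:\Omega\to[-\Lambda,\Lambda]$ be measurable, and put $\psi_w=(\phi_w,u(w))\in L^2(P)\oplus\mathbb R$. With probability at least $1-\delta$, for every $\beta$ with $|\beta|\le C$ there is an $\alpha$ with $\|\alpha\|_\infty\le(1+\epsilon)C/K$ and*

$$\Big\|\int\beta(w)\psi_w\,dp(w)-\sum_{k=1}^K\alpha_k\psi_{w_k}\Big\|\le\frac{AC}{\epsilon K}\big(\sqrt{D_K}+\Lambda t\big),\tag{3}$$

*where $A=24000$.*

The proof uses Lemma 4 of Appendix A and the standard inequalities stated in Appendix B.

*Proof.* Let $\mathcal B$ be the class of functions $h(w)=\langle\theta,\psi_w\rangle$ with $\|\theta\|\le1$. They are bounded by $M=\sqrt2\Lambda$. Write

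$$N(h)=K\int|h|\,dp,\qquad \hat N(h)=\sum_k|h(w_k)|.$$

The distance from a point $\xi$ to a compact convex set $Z$ is $\sup_{\|\theta\|\le1}(\langle\theta,\xi\rangle-\max_{z\in Z}\langle\theta,z\rangle)$. Hence, for every $\beta$, the least possible left side of (3) is at most

$$\frac CK\sup_{h\in\mathcal B}\big(N(h)-(1+\epsilon)\hat N(h)\big).\tag{4}$$

For $r>0$, let $\mathcal B_r=\{h\in\mathcal B:N(h)\le r\}$, and define

$$Y=\sup_{h\in\mathcal B_r}\big(N(h)-\hat N(h)\big),\qquad \rho=\mathbb E\sup_{h\in\mathcal B_r}\sum_k\sigma_kh(w_k),$$

where the $\sigma_k$ are independent random signs. By symmetrization and contraction, $\mathbb EY\le2\rho$ and $\mathbb E\sup_{\mathcal B_r}\hat N\le r+2\rho$.

Set $\kappa=\epsilon/64$ and let $g$ be a standard Gaussian vector in $\mathbb R^K$. Whenever $\|b\|_\infty\le\kappa$ and $h\in\mathcal B$,

$$\sum_kg_kh(w_k)\le\Big\|\sum_k(g_k-b_k)\psi_{w_k}\Big\|+\kappa\hat N(h).$$

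By Lemma 4 and Jensen's inequality, the minimum of the norm over $b$ has expectation at most $E=16\sqrt{2(D_K+\Lambda^2)}/\kappa$. Comparing signs with Gaussians gives $\sqrt{2/\pi}\,\rho\le E+\kappa(r+2\rho)$. Thus $\rho\le2(E+\kappa r)$ and $\mathbb EY\le4E+\epsilon r/16$.

On $\mathcal B_r$ we have $K\int h^2dp\le Mr$. By Bousquet's inequality, with probability at least $1-\delta$,

$$Y\le2\,\mathbb EY+\sqrt{2Mrt}+\tfrac43Mt\le8E+\frac{\epsilon r}4+\frac{6Mt}\epsilon,$$

where we used $\sqrt{2Mrt}\le\epsilon r/8+4Mt/\epsilon$. Choose $r$ so that $\epsilon r/4=8E+6Mt/\epsilon$. On this event, $Y\le\epsilon r/2$.

Functions in $\mathcal B_r$ then contribute at most $\epsilon r/2$ to the supremum in (4). If $N(h)>r$, the function $rh/N(h)$ lies in $\mathcal B_r$, and so $\hat N(h)\ge(1-\epsilon/2)N(h)$. Such an $h$ contributes at most zero, because $(1+\epsilon)(1-\epsilon/2)\ge1$. The supremum is therefore at most

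$$\frac{\epsilon r}2=16E+\frac{12Mt}\epsilon\le\frac A\epsilon\big(\sqrt{D_K}+\Lambda t\big).\qquad\square$$

**Lemma 2** (Approximation error). *Fix $f^*\in\mathcal F_p$. With probability at least $1-\delta$, some $f\in\hat{\mathcal F}_w$ satisfies*

$$\mathbf R[f]-\mathbf R[f^*]\le\frac32\,\omega\Big(\frac{2AC\sqrt{D_K}}{\epsilon K}\Big)+\frac{8ALCt}{\epsilon K}.$$

*Proof.* Put

$$\Lambda=1+\frac{\sqrt{D_K}}t,\qquad \eta=\frac{2AC\Lambda t}{\epsilon K}=\frac{2AC(\sqrt{D_K}+t)}{\epsilon K}.$$

Let $T$ have the triangular density $(1-|s|)_+$, and smooth the loss by setting $c_\eta(z)=\mathbb E\,c(z+\eta T)$. Then $|c_\eta'|\le L$, and the symmetry of $T$ gives $|c_\eta-c|\le\omega(\eta)/2$. Also

$$c_\eta''(z)=\frac{c(z+\eta)+c(z-\eta)-2c(z)}{\eta^2}.$$

Let $\gamma(x)=\mathbb E[\,y\,c_\eta'(yf^*(x))\mid x\,]$, so that $|\gamma|\le L$. Taylor's theorem for $c_\eta$ yields, for every $f$,

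$$\mathbf R[f]-\mathbf R[f^*]\le\omega(\eta)+\langle\gamma,f-f^*\rangle+\frac{\omega(\eta)}{2\eta^2}\|f-f^*\|^2.\tag{5}$$

Apply Lemma 1 with $u(w)=\Lambda\langle\gamma,\phi_w\rangle/L$, which does not depend on the sampled features. The right side of (3) is at most $\eta$. We obtain an $f\in\hat{\mathcal F}_w$ with

$$\|f-f^*\|\le\eta,\qquad|\langle\gamma,f-f^*\rangle|\le\frac{L\eta}\Lambda=\frac{2ALCt}{\epsilon K}.$$

Substitute these in (5), and use $\omega(s+s')\le\omega(s)+2Ls'$ to separate the two parts of $\eta$. $\square$

The estimation bound is the standard one, also used in [1].

**Lemma 3** (Estimation error). *Fix $w_1,\dots,w_K$ and $f_0\in\hat{\mathcal F}_w$. With probability at least $1-\delta$ over the data, $\mathbf R[\hat f]-\mathbf R[f_0]\le10LC\sqrt{t/m}$.*

*Proof.* Let $\Delta[f]=\mathbf R[f]-\mathbf R_{emp}[f]$. Since $\hat f$ minimizes $\mathbf R_{emp}$, the quantity to be bounded is at most $S=\sup_{f\in\hat{\mathcal F}_w}(\Delta[f]-\Delta[f_0])$. Symmetrization and contraction give

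$$\mathbb ES\le2L\cdot\frac{2C}K\sum_k\mathbb E\Big|\frac1m\sum_i\sigma_iy_i\phi(x_i;w_k)\Big|\le\frac{4LC}{\sqrt m}.$$

Changing one training pair changes $S$ by at most $8LC/m$. By McDiarmid's inequality, $S\le\mathbb ES+8LC\sqrt{t/(2m)}$ with probability at least $1-\delta$. $\square$

*Proof of Theorem 1.* Apply Lemma 2 to a minimizer $f^*$ of $\mathbf R$ over $\mathcal F_p$. Conditionally on the features, apply Lemma 3 to a minimizer $f_0$ of $\mathbf R$ over $\hat{\mathcal F}_w$. Both conclusions hold with probability at least $1-2\delta$, and we add them. For an integer $n$, a second difference with step $nv$ is a sum of $n^2$ second differences with step $v$. So $\omega(ns)\le n^2\omega(s)$, which moves the factor $2A$ outside $\omega$. $\square$

## 3 Related Work

For Lipschitz losses, Bach [4] and Li, Ton, Oglic and Sejdinovic [5] need at least order $m$ plainly sampled features to reach excess risk $O(m^{-1/2})$. They need fewer when features are drawn by leverage scores, which depend on the data distribution. Li [6] obtains savings under plain sampling by imposing a source condition on the risk minimizer. For the quadratic loss, Rudi and Rosasco [2] show that $O(\sqrt m\log m)$ features suffice if the risk has a minimizer over the whole reproducing kernel Hilbert space. Wang [3] treats rougher regression functions under source and embedding conditions. These works use kernel spaces as benchmarks, and some obtain faster rates in $m$ under their assumptions. Theorem 1 keeps the smaller benchmark $\mathcal F_p$ of [1], and needs neither adapted sampling nor any condition on the labels.

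For smooth losses, a $1/K$ rate *in expectation* follows from Maurey's sampling argument; see Shalev-Shwartz, Srebro and Zhang [7], and Yen et al. [8] for an iterative random feature algorithm with this rate. What is new in the last row of our table is the deviation bound. It does not follow from Markov's inequality, because the excess risk over $\mathcal F_p$ can be negative. Indeed it is false for $\epsilon=0$, where Maurey's argument still applies.

Lemma 1 is closest to results on kernel quadrature. With unconstrained weights, Chatalic et al. [9] bound the error of plain sampling through the effective dimension, with logarithmic factors. Their bound anticipates the exponent in the second row of our table. For convex weights, Hayakawa [10] obtains $O(d/K)$ in dimension $d$, and $O(K^{-(a-1)/(a+1)})$ for eigenvalues $O(j^{-a})$. For box-constrained weights, Lemma 1 gives $O(\sqrt d/K)$ and $O(K^{-1+1/(2a)})$. Neumayer, Schäfer and Ullrich [11] obtain box-constrained weights when the sampling density dominates a multiple of a Lewis density. The duality (4) is of the kind they use, which they trace to Mhaskar, Narcowich and Ward. The exponent $1/2+1/(2V)$ is that of Makovoz [12], whose features are chosen with knowledge of the target.

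Several of our techniques are borrowed. The localization in Lemma 1 follows [15], and the smoothing in Lemma 2 is the classical Steklov average. Lemma 4 adapts the iterated truncation of Lyubarskii and Vershynin [13], with a covariance estimate in place of their uncertainty principle. Lemma 5 uses semidefinite duality as in work on vector colorings [14]. Determinants are used to control Gram–Schmidt residuals in the analysis of greedy algorithms [16].

## 4 Examples and Lower Bounds

We first bound $D_K$. Together with (2), the next proposition gives the first four rows of the table. The last two rows use only $D_K\le K$ and the fact that $\omega(v)=O(v^{1+s})$ when $c'$ is $s$-Hölder.

**Proposition 1.**

*(a) Let $\lambda_j$ be the eigenvalues of the kernel operator $\int\phi_w\otimes\phi_w\,dp(w)$. Then $D_K\le2\sum_j\min(1,K\lambda_j)$. In particular $D_K=o(K)$, and $D_K=O(K^{1/a})$ if $\lambda_j=O(j^{-a})$ with $a>1$.*

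*(b) If the features are $\pm1$-valued and have VC dimension $V\ge2$, then $D_K\le126K^{1-1/V}$ for all $P$ and $p$.*

*(c) For decision stumps on $\mathbb R^d$, $D_K\le5d(1+\log K)$ for all $P$ and $p$.*

*Proof.* Fix any ordering $v_1,\dots,v_K$ of the sampled features.

(a) Let $Q$ project onto the eigenvectors with $\lambda_j\ge1/K$. Let $q_k$ be the normalized $k$th residual, or zero if that residual vanishes. The residual has norm $\langle q_k,v_k\rangle\le\|Qq_k\|+\|(I-Q)v_k\|$. The nonzero $q_k$ are orthonormal, so

$$D\le2\operatorname{rank}Q+2\sum_k\|(I-Q)v_k\|^2.$$

Take expectations. Since $\sum_j\lambda_j\le1$, dominated convergence gives $D_K/K\to0$.

(b) Let $s\in(0,1]$ be the $n$th largest squared residual. Then some $n$ features have pairwise squared distances at least $s$, so any two of them disagree with probability at least $s/4$. Haussler's packing bound [17] gives $n\le e(V+1)(8e/s)^V$. Hence $s\le63n^{-1/V}$, and we sum over $n$.

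(c) Along one coordinate, the squared distances between stumps with consecutive thresholds sum to at most 4. With $s$ as in (b), this gives $n\le d(1+4/s)\le5d/s$. Sum $s\le5d/n$ over $n$. $\square$

Next we show that both terms in $K$ are needed, however the weights are chosen.

**Theorem 2.** *Let $c$ be convex.*

*(a) Let $1\le n\le K$ be an integer and put $v=C\sqrt n/(16K)$. Suppose $3v\le z\le C/4-v$ and $c(z+v)\le c(z-v)$. There is a problem with $D_K\le n+1$ on which, with probability at least $1/2$, every linear combination of the sampled features has excess risk at least*

$$\tfrac18\big(c(z+v)+c(z-v)-2c(z)\big).$$

*(b) If $t\le K$, there is a problem with $D_K\le1$ on which, with probability at least $\delta$, every such combination has excess risk at least $c(0)-c(Ct/(2K))$.*

Part (a) matches the middle term of (2) whenever the second difference at some admissible $z$ is comparable to $\omega(v)$. For the hinge and logistic losses one can take $z=1$, provided $C\ge6$ and $v\le1/3$. Part (b) matches the order $t/K$ of the last term whenever $c'(0)<0$.

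*Proof.* (a) Put $a=c(z-v)-c(z+v)$ and $b=c(-z-v)-c(-z+v)$. By convexity, $b\ge a\ge0$. Choose $q\in[1/2,1]$ with $qa=(1-q)b$, and let $J(s)=qc(s)+(1-q)c(-s)$.

The convex function $J$ takes a common value $J_0$ at $z-v$ and $z+v$. It therefore has a global minimizer $z^*\in[z-v,z+v]$, and $J\ge J_0$ outside $(z-v,z+v)$. Moreover

$$J_0-J(z^*)\ge J_0-J(z)\ge\tfrac14\big(c(z+v)+c(z-v)-2c(z)\big).\tag{6}$$

Let $x$ be uniform on $\{\pm1\}^n$, and let $y$ be independent of $x$ with $\Pr[y=1]=q$. Then $\mathbf R[f]=\mathbb EJ(f(x))$. Give each feature $\phi_j(x)=x_j$ probability $1/(4K)$, and give the remaining probability to

$$\phi_0(x)=\frac{2z^*}C+\frac1{2K}\sum_{j=1}^nx_j.$$

These $n+1$ features are bounded by one. The constant function $z^*=\frac C2\phi_0-\frac C{4K}\sum_{j\ge1}\phi_j$ lies in $\mathcal F_p$.

By Markov's inequality, with probability at least $1/2$ the set $U$ of unsampled indices $j\ge1$ has size at least $n/2$. Put $\xi=\frac C{4K}\sum_{j\in U}x_j$. Khintchine's inequality $\mathbb E|\sum_{j\in U}x_j|\ge\sqrt{|U|/2}$ [18] gives $\mathbb E|\xi|\ge2v$.

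Any combination $f$ of sampled features equals $\theta(z^*+\xi)$, for some real $\theta$, plus a centered function of the coordinates outside $U$. The function $s\mapsto J(\theta(z^*+s))+J(\theta(z^*-s))$ is even and convex, and $\xi$ is symmetric. Two applications of Jensen's inequality give

$$\mathbf R[f]\ge\tfrac12J(\theta(z^*+2v))+\tfrac12J(\theta(z^*-2v)).$$

If $\theta\ge1$, the first argument is at least $z+v$. If $\theta\le1$, the second is at most $z-v$, because $z^*\ge2v$. In either case $\mathbf R[f]\ge(J_0+J(z^*))/2$, and (6) finishes the proof.

(b) Let $y=1$ always. Let the feature be the constant 1 with probability $q=t/(2K)\le1/2$, and the constant 0 otherwise. The constant $Cq$ belongs to $\mathcal F_p$. All sampled features vanish with probability $(1-q)^K\ge e^{-2qK}=\delta$. $\square$

The last example, with $q=1/2$, shows why slack is needed. For large $K$, with probability bounded away from zero, at most $K/2-\sqrt K$ sampled features are nonzero. If $\epsilon=0$, then $\hat f\le C/2-C/\sqrt K$, while $C/2\in\mathcal F_p$. For the logistic loss and fixed $C$, the excess risk is then at least of order $K^{-1/2}$, although the loss is smooth and $D_K\le1$.

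Theorem 2 uses specially built features. We now show that $D$ identifies the right approximation exponent for *every* family of features. Fix $\phi$ and $P$, and define

$$\mathcal E_n=\sup_{w_1,\dots,w_{2n}}\ \sup_{a\in[-1,1]^{2n}}\ \min_{|S|=n}\operatorname{dist}\Big(\frac1{2n}\sum_{k=1}^{2n}a_k\phi_{w_k},\ \operatorname{span}\{\phi_{w_k}:k\in S\}\Big).$$

This is the error of a procedure that sees the target, keeps the best half of its features, and uses arbitrary weights.

**Theorem 3.** *Let $1/2\le r<1$ and $\Gamma\ge1$. If $\mathcal E_n\le\Gamma n^{-r}$ for all $n$, then for every $p$ and $K$,*

$$D_K\le\frac{1100\,\Gamma^2}{1-r}K^{2-2r}.$$

*Hence, for fixed $\epsilon$ and $\delta$, with probability at least $1-\delta$ all of $\mathcal F_p$ lies within $O(C\Gamma K^{-r}/\sqrt{1-r})$ of $\hat{\mathcal F}_w$. Conversely, if $\sup_pD_K=O(K^{2-2r})$, then $\mathcal E_n=O(n^{-r})$.*

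*Proof.* Let $V_n$ be the supremum of the Gram determinants of $n$ features. Take $2n$ features with nonsingular Gram matrix $G$, and draw $a$ uniformly from $[-1,1]^{2n}$.

Fix $S$ with $|S|=n$. The component of $\sum_ka_k\phi_{w_k}$ orthogonal to the features in $S$ is a linear function of $(a_k)_{k\notin S}$, with Jacobian $\sqrt{\det G/\det G_S}\ge\sqrt{\det G/V_n}$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. So this component has norm at most $2n\mathcal E_n$ with probability at most

$$(2\pi e\,n\,\mathcal E_n^2)^{n/2}\sqrt{V_n/\det G}.$$

For every $a$, this event occurs for one of at most $4^n$ sets $S$. The union bound gives

$$V_{2n}\le V_n\,(32\pi e\,n\,\mathcal E_n^2)^n.$$

Put $\mu_n=V_n^{1/n}$, $b=2r-1\in[0,1)$ and $B=1100\Gamma^2$. Then $\mu_1\le1$ and $\mu_{2n}^2\le\mu_n\,(B/4)\,n^{-b}$. By induction, $\mu_n\le Bn^{-b}$ when $n$ is a power of two.

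In any ordered list of features, keep those with the $n$ largest residuals. Deleting the others can only increase these residuals, so the product of their squares is at most $V_n$. The $n$th largest squared residual is thus at most $\mu_n$. Rounding $n$ down to a power of two bounds it by $2Bn^{-b}$ for every $n$. Summing over $n\le K$ gives the bound on $D_K$.

The approximation statement is Lemma 1 with $u=0$ and $\Lambda=1$. For the converse, apply the same lemma with $K=n$, $C=1$ and $p$ uniform on $w_1,\dots,w_{2n}$. With positive probability, the sampled features span a space within $O((\sqrt{D_n}+1)/n)$ of the target. $\square$

## 5 Discussion and Conclusions

The proof of (1) gives each sampled feature its importance sampling weight, and so inherits the Monte Carlo rate. The fitted weights can do better: with some slack in the constraint, features that were drawn can stand in for related features that were missed. The quantity $D_K$ measures what cannot be replaced in this way.

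By Theorem 2, the hinge risk can still converge as slowly as $K^{-1/2}$. However, the bound on *classification error* that (1) gives through the hinge loss can always be reached with $O(\sqrt m)$ features. Train with the smooth loss equal to $1/2-z$ for $z\le0$ and to $(1-z)_+^2/2$ for $z\ge0$. This loss lies between $\Pr[T\ge z]$ and the hinge loss, where $T$ is triangular as in Lemma 2. By Theorem 1 with $\epsilon=1$, the error rate of the randomized classifier $\operatorname{sign}(\hat f(x)+T)$ is at most the least hinge risk in $\mathcal F_p$ plus $O(C\sqrt{t/m}+(C^2+Ct)/K)$.

Our constants are large, and we have not tried to optimize them. The estimation term is unchanged from [1]. Theorem 3 compares sampling with selection among the features that make up the target, and it leaves open the logarithmic factors at $r=1$.

## A Rewriting a Gaussian Sum with Small Coefficients in a Hilbert Space

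Let $v_1,\dots,v_K$ lie in a Hilbert space $\mathcal H$, and let $u_1,\dots,u_K\in[-\Lambda,\Lambda]$. Let $X:\mathbb R^K\to\mathcal H\oplus\mathbb R$ have columns $(v_k,u_k)$, and put

$$B=2\big(D(v_1,\dots,v_K)+\Lambda^2\big).$$

**Lemma 4.** *For a standard Gaussian $g\in\mathbb R^K$ and any $\kappa>0$,*

$$\mathbb E\min_{\|b\|_\infty\le\kappa}\|X(g-b)\|\le\frac{16\sqrt B}\kappa.$$

The proof repeatedly spreads the coefficients out and clips them. The next lemma provides the matrices that do the spreading. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm.

**Lemma 5.** *For each $\tau>0$ there is a symmetric matrix $0\preceq\Pi\preceq I$ with $\Pi_{kk}\le\tau$ for all $k$ and $\|X(I-\Pi)\|_F^2\le B/\tau$.*

*Proof.* Let $G=X^*X$. Since $(I-\Pi)^2\preceq I-\Pi$, it suffices to bound $\operatorname{tr}(G(I-\Pi))$. The set $\{0\preceq\Pi\preceq I\}$ is compact and convex. By the minimax theorem, it is enough to find, for each $s\in[0,\infty)^K$, a matrix in this set with

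$$\operatorname{tr}(G(I-\Pi))+\sum_ks_k\Pi_{kk}\le\tau\sum_ks_k+\frac B\tau.\tag{7}$$

Relabel so that $s_1\ge\dots\ge s_K$. Scan the vectors in order, and mark $v_k$ if its squared distance from the span of the previously marked vectors exceeds $\tau s_k/2$. Let $k_1<\dots<k_n$ be the marked indices, and let $q_1,\dots,q_n$ be the Gram–Schmidt orthonormalization of the marked vectors. Put $\ell_i=s_{k_i}$ for $i\ge1$, and $\ell_0=2\Lambda^2/\tau$. An ordering that lists the marked vectors first shows that $\sum_{i\ge1}\tau\ell_i/2\le D(v_1,\dots,v_K)$. Hence

$$\sum_{i=0}^n\ell_i\le B/\tau.\tag{8}$$

Define $r_0,\dots,r_n\in\mathbb R^K$ by

$$r_0(k)=u_k\,\mathbf 1[s_k\le\ell_0],\qquad r_i(k)=\langle q_i,v_k\rangle\,\mathbf 1[k\ge k_i]\quad(i\ge1),$$

and let $\Pi$ be the orthogonal projection onto their span.

Let $X'$ have columns $\big(\sum_{i\ge1}r_i(k)q_i,\ r_0(k)\big)$, so that $X'(I-\Pi)=0$. The first component of column $k$ is the projection of $v_k$ onto the span of the marked vectors of index at most $k$. Its squared distance from $v_k$ is at most $\tau s_k/2$. Also $(u_k-r_0(k))^2\le\tau s_k/2$, by the choice of $\ell_0$. Therefore

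$$\operatorname{tr}(G(I-\Pi))=\|(X-X')(I-\Pi)\|_F^2\le\tau\sum_ks_k.$$

Each $r_i$ is supported on $\{k:s_k\le\ell_i\}$, and these sets are nested. Orthonormalize the $r_i$ in order of increasing $\ell_i$, discarding dependent ones. Each resulting vector $\tilde r_i$ is still supported on $\{k:s_k\le\ell_i\}$. Thus

$$\sum_ks_k\Pi_{kk}=\sum_i\sum_ks_k\tilde r_i(k)^2\le\sum_i\ell_i,$$

and (7) follows from (8). $\square$

*Proof of Lemma 4.* For $j\ge1$, let $\kappa_j=2^{-j}\kappa$, and take $\Pi_j$ from Lemma 5 with $\tau_j=\kappa_j^2/16$. Starting from $a_0=g$, define

$$z_j=\Pi_ja_{j-1},\qquad b_j=\text{the coordinatewise clipping of }z_j\text{ to }[-\kappa_j,\kappa_j],\qquad a_j=z_j-b_j.$$

The map $z_j\mapsto a_j$ is soft thresholding. So each $z_j$ and $a_j$ is an odd, 1-Lipschitz function of $g$. We claim that

$$\mathbb E\,a_ja_j^\top\preceq16^{-j}I.\tag{9}$$

This holds for $j=0$. Assume it for $j-1$. Since $(\Pi_j^2)_{kk}\le(\Pi_j)_{kk}\le\tau_j$, Chebyshev's inequality gives

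$$\Pr\big[|z_j(k)|>\kappa_j\big]\le16^{-(j-1)}\tau_j/\kappa_j^2=16^{-j}.$$

Fix $\zeta\in\mathbb R^K$. The function $\langle\zeta,a_j\rangle$ is odd in $g$, so it has mean zero. Its gradient is almost everywhere

$$\sum_k\zeta_k\,\mathbf 1[|z_j(k)|>\kappa_j]\,\nabla z_j(k).$$

The Jacobian of $z_j$ has operator norm at most one. The Gaussian Poincaré inequality therefore gives

$$\mathbb E\langle\zeta,a_j\rangle^2\le\sum_k\zeta_k^2\Pr\big[|z_j(k)|>\kappa_j\big]\le16^{-j}\|\zeta\|^2,$$

which proves (9).

Summing the identities $a_{j-1}=(I-\Pi_j)a_{j-1}+b_j+a_j$ gives

$$g-\sum_{j=1}^nb_j=\sum_{j=1}^n(I-\Pi_j)a_{j-1}+a_n,\qquad\text{where }\Big\|\sum_{j=1}^nb_j\Big\|_\infty\le\kappa.$$

Apply $X$, and use (9) and Lemma 5 on each term:

$$\mathbb E\min_{\|b\|_\infty\le\kappa}\|X(g-b)\|\le\sum_{j=1}^n4^{-(j-1)}\sqrt{\frac B{\tau_j}}+4^{-n}\|X\|_F=\frac{16\sqrt B}\kappa\sum_{j=1}^n2^{-j}+4^{-n}\|X\|_F.$$

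Let $n\to\infty$. $\square$

## B Standard Inequalities for Empirical Processes

The following facts can be found in [19]. Let $Z_1,\dots,Z_n$ be iid, and let $h$ range over a countable, uniformly bounded class. The suprema in this paper can all be restricted to countable dense subclasses. Let $\sigma_i$ be random signs and $g_i$ standard Gaussians, all independent.

**Symmetrization, contraction and comparison.** If $\varphi$ is $L$-Lipschitz, then for either choice of sign,

$$\mathbb E\sup_h\pm\sum_i\big(\varphi(h(Z_i))-\mathbb E\varphi(h(Z_i))\big)\le2L\,\mathbb E\sup_h\sum_i\sigma_ih(Z_i).$$

Also $\sqrt{2/\pi}\ \mathbb E\sup_h\sum_i\sigma_ih(Z_i)\le\mathbb E\sup_h\sum_ig_ih(Z_i)$.

**Bousquet's inequality.** Suppose every $h$ satisfies $\mathbb Eh(Z_1)=0$, $|h|\le M$ and $n\,\mathbb Eh(Z_1)^2\le W$. Let $Y=\sup_h\sum_ih(Z_i)$. With probability at least $1-e^{-t}$,

$$Y\le\mathbb EY+\sqrt{2t(W+2M\,\mathbb EY)}+\tfrac13Mt\le2\,\mathbb EY+\sqrt{2Wt}+\tfrac43Mt.$$

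**McDiarmid's inequality.** If changing one argument changes $S(Z_1,\dots,Z_n)$ by at most $b$, then $S\le\mathbb ES+b\sqrt{nt/2}$ with probability at least $1-e^{-t}$.

**Gaussian Poincaré inequality.** If $F$ is Lipschitz and $g$ is a standard Gaussian vector, then $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2$.
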